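# The Exact Error of Quantized Decentralized Gradient Descent with Optimal Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate Quantized Decentralized Gradient Descent (QDGD) can be made by choosing its two step-sizes. For smooth and strongly convex local objectives and a fixed unbiased quantizer, the best known mean squared error after $T$ rounds is $O(T^{-1/2})$. We determine the smallest worst-case error over all nonnegative schedules whose gradient steps stay below a given cap. For every fixed cap in $[2/(L+\mu),1/\mu)$, it equals
$$(1+o(1))\,\frac{(\kappa+1)^2}{16}\,\frac{\nu s^2}{\lambda^2}\,\frac{\ln^2T}{T},$$
where $\kappa=L/\mu$ is the condition number, $\lambda$ is the spectral gap, and $\nu s^2$ is the quantization variance seen by the network average. The optimal schedule takes a few isolated gradient steps and leaves the update rule unchanged. We also prove that $T^{-1/2}$ cannot be beaten if the gradient step-size is constant or decreasing, if the schedule does not depend on the horizon, or if the gradients are noisy.

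## I. Introduction

In decentralized learning, estimation and control, $n$ agents minimize a sum of private objectives by exchanging estimates with their neighbors [2]. When bandwidth is scarce, these estimates are quantized, and every exchange adds noise to them.

Reisizadeh, Mokhtari, Hassani and Pedarsani [1] showed that persistent quantization noise need not prevent convergence to the exact solution. Their method, QDGD, damps the received messages with a second step-size. With constant step-sizes tuned to the horizon $T$, its mean squared error is $O(T^{-\delta})$ for every $\delta<1/2$. Versions with decreasing step-sizes were analyzed in [3]–[6], and the best general bound for this recursion is $O(T^{-1/2})$ [5]. Recently, Michelusi [7] posed the choice of step-sizes as a budget minimization problem. He describes it as generally intractable, optimizes an upper bound over stagewise constant schedules, and leaves rounds of pure averaging to future work.

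Faster rates are known for other problems or other algorithms. The rate $O(1/T)$ holds when the local objectives share a minimizer [8], and it is reported in [9] for a primal-dual method with an additional state vector. Methods that keep reference vectors and compress differences can converge linearly [10]. These results do not say what the QDGD recursion can achieve, with its single vector per node.

Here we answer that question, including the leading constant. Our contributions are as follows.

- We give a schedule with error $O(\ln^2T/T)$ and prove a lower bound with the same constant on every network (Theorem 1). The result covers both quantizer classes of [1]. It also gives the exact price of restricting the gradient steps to be small.
- We prove that the exponent $1/2$ is a real limit for schedules of the shapes used so far (Theorem 2).
- We show that the sign restriction matters: a few tiny negative steps divide the constant by four (Theorem 3).

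We are not aware of earlier lower bounds over step-size schedules for this recursion.

**Notation.** For $\mathbf y=[y_1;\dots;y_n]$, we write $\bar{\mathbf y}=\frac1n\sum_iy_i$, and $\mathbf 1^\perp$ denotes the vectors with $\bar{\mathbf y}=0$. Matrices of size $n\times n$ act blockwise. The entrywise positive part is $\mathbf y_+$. The letters $C,c$ denote positive constants that may change from line to line. They, and all $o(1)$ terms, may depend on the network and on the parameters declared fixed. They are uniform over schedules and problem instances, and $C,c$ do not depend on $T$.

**Paper Organization.** Section II states the problem and Section III describes the schedule. Section IV contains the theorems. Section V draws consequences for weights and communication cost, and Section VI concludes. The remaining proofs are in the appendices.

## II. Problem Formulation

A connected network of $n\ge2$ nodes seeks the minimizer $x^*$ of
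$$f(x)=\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^p,\tag{1}$$
where only node $i$ knows $f_i$. Each node starts from $x_{i,0}=0$. In round $t$ it sends a randomly quantized copy $Q(x_{i,t})$ of its estimate to its neighbors and sets
$$x_{i,t+1}=(1-\varepsilon_t+\varepsilon_tw_{ii})x_{i,t}+\varepsilon_t\sum_{j\ne i}w_{ij}Q(x_{j,t})-\gamma_t\nabla f_i(x_{i,t}).\tag{2}$$
The weights $w_{ij}$ form a matrix $W$ supported on the network. The algorithm of [1] is the case $\varepsilon_t\equiv\varepsilon$, $\gamma_t\equiv\alpha\varepsilon$.

Let $A$ be $W$ with its diagonal set to zero. Put $\xi_{j,t}=Q(x_{j,t})-x_{j,t}$ and $F(\mathbf x)=\sum_if_i(x_i)$. Then (2) reads
$$\mathbf x_{t+1}=\mathbf x_t-\varepsilon_t(I-W)\mathbf x_t-\gamma_t\nabla F(\mathbf x_t)+\varepsilon_tA\boldsymbol\xi_t .\tag{3}$$

A *schedule* is a deterministic sequence $(\varepsilon_t,\gamma_t)_{0\le t<T}$. As in [1], it may depend on $T$. Its error is
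$$\mathcal E=\sup\ \frac1n\sum_{i=1}^n\mathbb E\|x_{i,T}-x^*\|^2,$$
where the supremum is over all dimensions, objectives and quantizers that satisfy Assumptions 1 and 2 below. We want to find
$$\mathcal E_T^*(\bar\gamma)=\inf\{\mathcal E:\ \varepsilon_t\ge0,\ 0\le\gamma_t\le\bar\gamma\ \text{ for all }t\}.\tag{4}$$

## III. Pulsed QDGD Algorithm

When all nodes agree, one local gradient step moves their average exactly as centralized gradient descent would. The disagreement that this step creates biases only later gradient steps. This suggests concentrating the gradient steps in isolated pulses and removing the disagreement between them by slow averaging.

Let $\lambda=1-\lambda_2(W)$. Let $\mu$ and $L$ be the strong convexity and smoothness constants, and put $\kappa=L/\mu$. Define
$$a=\min\Big\{\mu\bar\gamma,\frac2{\kappa+1}\Big\},\quad \rho=1-a,\quad \Gamma=a^2\sqrt T,\quad H=\frac{\ln\Gamma}{\lambda},\quad K=\Big\lceil\frac{\ln T}a\Big\rceil,\tag{5}$$
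$$T'=T-K(T^{2/3}+2),\qquad N_k=\big\lceil T'a\rho^k+T^{2/3}\big\rceil .\tag{6}$$

> **Algorithm 1: Pulsed QDGD at node $i$**
>
> 1. Set $x_{i,0}=0$.
> 2. For each phase $k=K-1,\dots,1,0$:
>    - run one round of (2) with $(\varepsilon_t,\gamma_t)=(0,\,a/\mu)$;
>    - run $N_k$ rounds of (2) with $(\varepsilon_t,\gamma_t)=(H/N_k,\,0)$.
> 3. Return the current estimate.

If $aT^{1/4}\to\infty$, then $T'=(1-o(1))T$ and the algorithm uses at most $T$ rounds. Any remaining rounds have $\varepsilon_t=\gamma_t=0$. Later phases are longer because fewer gradient steps remain to contract their noise.

**Remark 1.** Nesting many averaging rounds between gradient steps is a known idea [11], [12]; see [15] for a recent budget analysis. The quantized versions in [13], [14] either refine the quantizer over time or converge to a neighborhood of $x^*$. Damped averaging under noise, with its bias-variance trade-off, is also known [16]. Algorithm 1 combines these ideas. What is new is the resulting rate for (2), the allocation (6), and the proof of optimality.

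## IV. Convergence Analysis

We fix $W$ and the parameters $0<\mu<L$, $R>0$, $\zeta>0$, $\sigma,\eta\ge0$ and $a_{\max}<1$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Moreover, $\|x^*\|\le R$ and $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\zeta^2$.

**Assumption 2.** The quantizer uses independent randomness at each node and round. It satisfies
$$\mathbb E\,Q(x)=x,\qquad \mathbb E\|Q(x)-x\|^2\le\sigma^2+\eta^2\|x\|^2,$$
and $s^2:=\sigma^2+\eta^2R^2>0$.

**Assumption 3.** The matrix $W$ is symmetric, nonnegative and stochastic, and $\operatorname{null}(I-W)=\operatorname{span}(\mathbf 1)$.

**Assumption 4.** The step-sizes satisfy $\varepsilon_t\ge0$ and $0\le\gamma_t\le\bar\gamma\le a_{\max}/\mu$.

The cases $\eta=0$ and $\sigma=0$ are the two quantizer classes of [1]. We call a quantizer *tight* if its variance bound holds with equality. Additive Gaussian noise and uniform random sparsification are examples.

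Assumption 4 puts no upper bound on $\varepsilon_t$. For large $\kappa$, it allows gradient steps far beyond the stability threshold $2/L$. In particular it admits the silver step-sizes [17], which are at most $(\kappa+1)/(2L)$.

The noise of node $j$ enters the network average with weight $\omega_j=(1-w_{jj})/n>0$. We put $\nu=\sum_j\omega_j^2$.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\bar\gamma=\bar\gamma(T)$ satisfy $\bar\gamma T^{1/4}\to\infty$. With $a$ as in (5),*
$$\mathcal E_T^*(\bar\gamma)=(1+o(1))\,\frac{\nu s^2}{\lambda^2}\,\frac{\ln^2(a^2\sqrt T)}{a^2T},\tag{7}$$
*and Algorithm 1 attains this value. In particular, for every fixed $\bar\gamma\in[2/(L+\mu),1/\mu)$,*
$$\mathcal E_T^*(\bar\gamma)=(1+o(1))\,\frac{(\kappa+1)^2}{16}\,\frac{\nu s^2}{\lambda^2}\,\frac{\ln^2T}{T}.\tag{8}$$
*The lower bound already holds in dimension one.*

Thus a change of schedule alone doubles the known exponent, and both logarithms are necessary. The schedule attaining (8) uses only $O(\kappa\ln T)$ gradients per node and does not need to know $\sigma,\eta,R$ or $\zeta$. The constant is the same for every positive heterogeneity $\zeta$.

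Formula (8) also shows that steps longer than $2/(L+\mu)$ gain nothing to leading order, although they accelerate noiseless gradient descent [17]. The cost of long steps under gradient noise in the centralized setting is studied in [18], [19].

Short steps, on the other hand, cost a polynomial factor. For $\bar\gamma=T^{-\beta}$ with $0<\beta<1/4$, the optimal error has order $T^{2\beta-1}\ln^2T$.

### A. Proof of Theorem 1

Put $b_*=H/(a\sqrt T)=aH/\Gamma$. Under the hypotheses, $\Gamma\to\infty$, $H\to\infty$ and $b_*\to0$. We must show that $\mathcal E_T^*=(\nu s^2+o(1))b_*^2$.

**Lemma 1.** *Algorithm 1 has $\mathcal E\le(\nu s^2+o(1))\,b_*^2$.*

*Proof.* See Appendix A.

For the lower bound, take any schedule satisfying Assumption 4 and write
$$b=\sqrt{\mathcal E},\qquad a_t=\mu\gamma_t,\qquad P_t=\prod_{r=t}^{T-1}(1-a_r),\qquad P_T=1 .$$
Fix $q\in(0,1)$. Lemmas 2–4 hold whenever $b$ is below a positive constant. The first identifies a final window of rounds and bounds the amount of averaging in it.

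**Lemma 2.** *The index $t_0=\max\{t:P_t\le q\}$ exists, and*
$$b^2\ge(1-Cb)\,\nu s^2\sum_{t=t_0}^{T-1}\varepsilon_t^2P_{t+1}^2 .\tag{9}$$
*Moreover, with all indices in $\{t_0,\dots,T-1\}$,*
$$P_t\ge q(1-a_{\max}),\quad 1-q\le\sum_ta_t\le C,\quad \sum_t\varepsilon_t^2\le Cb^2,\quad \sum_t\varepsilon_t\le Cb\sqrt T .\tag{10}$$

*Proof.* See Appendix B.

We treat the output as one more gradient step by setting $a_T=1$ and $\varepsilon_T=0$. For an interval $J$ in the *window* $\{t_0,\dots,T\}$, define its *length* and *excess* by
$$\ell(J)=\sum_{t\in J}\varepsilon_t,\qquad \Delta(J)=\sum_{t\in J}a_t-\max_{t\in J}a_t .$$
The next lemma is the main step. It says that an accurate schedule can afford only one substantial gradient step in an interval of moderate length.

**Lemma 3.** *If $J_0,\dots,J_N$ are disjoint intervals in the window, each of length at most $h$, then*
$$\sum_k\Delta(J_k)^2\le C\,b\,e^{\lambda h},$$
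*with $C$ independent of $h$ and $N$.*

*Proof.* See Appendix C.

The last lemma shows that a long step amplifies the noise received just before it.

**Lemma 4.** *Let $T=\tau_0>\tau_1>\dots>\tau_m\ge t_0$. Suppose that the $a_t$ at all other indices of the window sum to at most $\iota\le1$. Put $S_0=1$ and $S_k=\frac{\kappa-1}2a_{\tau_k}P_{\tau_k+1}$ for $k\ge1$. Then*
$$b^2\ge(1-Cb-C\iota)\,\nu s^2\sum_{k=0}^{m-1}S_k^2\sum_{\tau_{k+1}<t<\tau_k}\varepsilon_t^2 .$$

*Proof.* See Appendix D.

We now prove the lower bound. We may assume $b\le2\sqrt\nu\,s\,b_*$, so $b\to0$. Fix $\delta\in(0,1)$ and set $h=(1-\delta)H$. Then
$$be^{\lambda h}\le CaH\Gamma^{-\delta}.\tag{11}$$
Starting from $T$ and moving backwards, cut the window into maximal intervals $J_0,\dots,J_N$ of length at most $h$. By (10), all except possibly $J_N$ have length at least $h-1$, and hence $N+1\le C/a$. Lemma 3, (11) and the Cauchy–Schwarz inequality give
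$$\Delta:=\sum_k\Delta(J_k)\le C\sqrt{H\Gamma^{-\delta}}=o(1).\tag{12}$$

*Case 1: $\mu\bar\gamma\le2/(\kappa+1)$.* Here $a_t\le a$ for all $t<T$. The largest step of $J_0$ is $a_T$, which does not occur in any $P_t$. Therefore
$$P_t\ge(1-\Delta)\rho^k\qquad\text{for }t\in J_k .$$
Taking $t=t_0$ gives $(1-\Delta)\rho^N\le q$. Consequently,
$$\sum_{t=t_0}^{T-1}\varepsilon_tP_{t+1}\ge(h-1)(1-\Delta)\sum_{k<N}\rho^k\ge\frac{h-1}a\,(1-\Delta-q).$$
By (9) and Cauchy–Schwarz,
$$b\ge(1-o(1))(1-\delta)(1-q)\sqrt\nu\,s\,b_* .$$

*Case 2: $\mu\bar\gamma>2/(\kappa+1)$.* Now $a=2/(\kappa+1)$ and $N\le C$. Call an index of the window a *pulse* if $a_t>T^{-\delta/8}$, and list the pulses as $T=\tau_0>\dots>\tau_m$. By (12), the remaining $a_t$ sum to at most
$$\iota=\Delta+(N+1)T^{-\delta/8}=o(1).$$
In particular, (10) implies $m\ge1$.

An interval containing two pulses has squared excess greater than $T^{-\delta/4}$. By Lemma 3 and (11), an interval of length at most $h$ has squared excess at most $CT^{-\delta/2}\ln T$. For large $T$, it follows that
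$$\sum_{\tau_{k+1}<t<\tau_k}\varepsilon_t\ge h-Cb\ge h-1\qquad(0\le k<m).$$
Lemma 4 and Cauchy–Schwarz now yield
$$b\sqrt T\ge(1-o(1))\sqrt\nu\,s\,h\sum_{k<m}S_k .$$

To evaluate the sum, use $a_tP_{t+1}=P_{t+1}-P_t$ and telescope:
$$\sum_{k=1}^{m-1}a_{\tau_k}P_{\tau_k+1}\ge1-P_{\tau_m+1}-\iota .$$
We also have $q\ge P_{t_0}\ge(1-\iota)(1-a_{\max})P_{\tau_m+1}$. Hence
$$\sum_{k<m}S_k\ge1+\frac{\kappa-1}2\Big(1-\frac q{1-a_{\max}}\Big)-o(1).$$
As $q\to0$, the main term tends to $(\kappa+1)/2=1/a$.

In both cases, letting $T\to\infty$ and then $q,\delta\to0$ gives $\mathcal E_T^*\ge(\nu s^2-o(1))b_*^2$. With Lemma 1, this proves (7). Substituting $a=2/(\kappa+1)$ gives (8). ∎

**Remark 2.** The proofs of Lemmas 2 and 3 work with any one tight scalar quantizer. So for $\bar\gamma\le2/(L+\mu)$, formula (7) also holds when such a quantizer is fixed and only the objectives vary. Only Lemma 4 uses a special noise distribution.

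### B. Schedules that cannot beat $T^{-1/2}$

Algorithm 1 uses abrupt changes, large steps, exact gradients and knowledge of $T$. Each of these is needed.

**Theorem 2.** *Let Assumptions 1–4 hold, and fix $G\ge1$ and $\varsigma>0$. For all large $T$, we have $\mathcal E\ge c\,T^{-1/2}$ in each of the following cases:*

1. *$\gamma_{t+1}\le G\gamma_t$ for all $t$;*
2. *$\gamma_t\le GT^{-1/4}$ for all $t$;*
3. *every gradient in (2) is perturbed by independent zero-mean noise of variance $\varsigma^2$.*

*Moreover, no single infinite schedule has error $o(T^{-1/2})$ as the stopping time $T$ tends to infinity.*

*Proof.* See Appendix E.

The first case includes constant and decreasing gradient step-sizes, with arbitrary $\varepsilon_t\ge0$. Hence neither theorem of [1] extends to an exponent $\delta>1/2$ by retuning the two constant step-sizes within Assumption 4. The third case shows that the exponent of the stochastic-gradient version in [20] cannot be improved even by pulses.

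### C. Extension to signed step-sizes

A negative gradient step can cancel the disagreement left by an earlier pulse. This halves the amount of averaging needed.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) There are schedules with $\varepsilon_t\ge0$ and $-CT^{-1/4}\le\gamma_t\le2/(L+\mu)$ such that*
$$\mathcal E\le(1+o(1))\,\frac{(\kappa+1)^2}{64}\,\frac{\nu s^2}{\lambda^2}\,\frac{\ln^2T}T .$$

*(b) If $\eta>0$, every schedule with arbitrary real $\varepsilon_t,\gamma_t$ has $\mathcal E\ge c/T$.*

*Proof.* See Appendix F.

## V. Optimal Weights and Overall Communication Cost

Take $\bar\gamma=2/(L+\mu)$. Inverting (8), the number of rounds that is necessary and sufficient for a mean squared error $\varrho\to0$ is
$$T(\varrho)=(1+o(1))\,\frac{(\kappa+1)^2}{16}\,\frac{\nu s^2}{\lambda^2}\,\frac{\ln^2(1/\varrho)}{\varrho}.\tag{13}$$
By Theorem 2, constant step-sizes need $\Omega(\varrho^{-2})$ rounds.

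The weights enter (13) only through $\nu/\lambda^2$, which does not change when $I-W$ is rescaled. The upper bound in [1] suggests using larger self-weights when the quantizer is noisier. Once the schedule is optimized, this trade-off disappears: to leading order, the best weights do not depend on the noise level. Since $\operatorname{tr}(I-W)\ge(n-1)\lambda$, every network satisfies
$$\nu/\lambda^2\ge(n-1)^2/n^3,$$
with equality for the uniformly weighted complete graph.

**Example 1.** Consider the sparsifier that keeps each coordinate with a fixed probability $\psi\in(0,1)$ and divides it by $\psi$. It is tight, with $\sigma=0$ and $\eta^2=(1-\psi)/\psi$, so (13) applies by Remark 2. A node sends $p\psi$ coordinates per round on average. Its total traffic is therefore
$$(1+o(1))\,p(1-\psi)\,\frac{(\kappa+1)^2\nu R^2}{16\lambda^2}\,\frac{\ln^2(1/\varrho)}\varrho$$
coordinates. At high accuracy, stronger sparsification increases the total traffic.

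## VI. Conclusion

We determined the best asymptotic error of QDGD over nonnegative capped schedules. It has order $\ln^2T/T$, with an explicit constant, and is attained by isolated gradient steps. The familiar rate $T^{-1/2}$ cannot be beaten by slowly varying schedules.

These results concern the recursion (2) on a fixed network, with predetermined step-sizes shared by all nodes. They do not bound methods with additional memory. We have not determined the optimal error when gradient steps may be negative or may reach $1/\mu$. For $\eta>0$, Theorem 3 places it between the orders $1/T$ and $\ln^2T/T$.

## Appendix A: Proof of Lemma 1

Let $\gamma=a/\mu$. We use the standard fact that $x\mapsto x-\gamma\nabla g(x)$ is $(1-\gamma\mu)$-Lipschitz when $g$ is $\mu$-strongly convex and $L$-smooth and $\gamma\le2/(L+\mu)$ [21]. Note that $\rho\ge(\kappa-1)/(\kappa+1)>0$. Define
$$M_t^2=\mathbb E\|\bar{\mathbf x}_t-x^*\|^2,\qquad D_t^2=\frac1n\sum_i\mathbb E\|x_{i,t}-\bar{\mathbf x}_t\|^2,\qquad e_t^2=M_t^2+D_t^2 .$$
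Thus $e_T^2$ is the error to be bounded.

In a gradient round, the contraction property of each $f_i$ and of $f/n$ gives
$$e_{t+1}\le\rho e_t+\gamma\zeta,\qquad M_{t+1}\le\rho M_t+\kappa aD_t,\qquad D_{t+1}\le D_t+\gamma(\zeta+Le_t).\tag{14}$$
In an averaging round, $\varepsilon_t\le1/2$ for large $T$, and $\|A\|\le1$. Hence
$$M_{t+1}^2\le M_t^2+\nu\varepsilon_t^2v_t,\qquad D_{t+1}^2\le(1-\lambda\varepsilon_t)^2D_t^2+\varepsilon_t^2v_t,\tag{15}$$
where $v_t=\max_j\mathbb E\|\xi_{j,t}\|^2\le\sigma^2+\eta^2(R+\sqrt n\,e_t)^2$.

*Step 1: the quantization variance.* A gradient round does not increase $\max\{e_t^2,\zeta^2/\mu^2\}$. An averaging round multiplies it by at most $1+C\varepsilon_t^2$. Since $\sum_t\varepsilon_t^2\le KH^2T^{-2/3}=o(1)$, we obtain
$$e_t\le C,\qquad v_t\le s^2+Ce_t\le C .$$

Let $D^{(k)}$ be the value of $D_t$ at the end of phase $k$, with $D^{(K)}=0$. Let $\bar v_k$ be the mean of $v_t$ over the averaging rounds of that phase. After $r$ of these rounds, (14) and (15) give
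$$D_t\le e^{-\lambda rH/N_k}\big(D^{(k+1)}+Ca\big)+C\sqrt{H/N_k}.\tag{16}$$
Unroll the recursion for $M_t$ using $\sqrt{(x+y)^2+z}\le x+\sqrt{y^2+z}$ for $x,y,z\ge0$. At the same times $t$, this gives
$$M_t\le\rho^{K-k}R+\kappa a\sum_{l=k}^{K-1}\rho^{l-k}D^{(l+1)}+\Big(\nu H^2\sum_{l=k}^{K-1}\rho^{2(l-k)}\frac{\bar v_l}{N_l}\Big)^{1/2}.\tag{17}$$

Since $H\to\infty$, (16) shows that both $D^{(k)}$ and the mean of $D_t$ over phase $k$ are $o(1)$, uniformly in $k$. Then (17) gives $M_t\le\rho^{K-k}R+o(1)$ during phase $k$. Hence $\bar v_k\le s^2+C\rho^{K-k}+o(1)$. Using $N_k\ge T'a\rho^k$ and $\rho^K\le1/T$, we conclude that
$$\sum_{k=0}^{K-1}\rho^{2k}\frac{\bar v_k}{N_k}\le\frac{s^2+o(1)+CaK\rho^K}{a^2T'}=\frac{s^2+o(1)}{a^2T}.\tag{18}$$

*Step 2: the disagreement.* Put $B_k=a/\Gamma+\sqrt{H/(aT\rho^k)}$. Taking $r=N_k$ in (16) gives
$$D^{(k)}\le\Gamma^{-1}D^{(k+1)}+CB_k .$$
We have $B_{k+1}\le\rho^{-1/2}B_k$, and $\Gamma^{-1}\rho^{-1/2}\le1/2$ for large $T$. Downward induction therefore yields $D^{(k)}\le CB_k\le C\rho^{-k/2}B_0$. It follows that
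$$D^{(0)}+a\sum_k\rho^kD^{(k+1)}\le CB_0=C\,\frac{1+\sqrt{aH}}{a\sqrt T}=o(b_*).$$
Insert this and (18) into (17) with $k=0$. We get $M_T\le(\sqrt\nu\,s+o(1))b_*$ and $D_T=o(b_*)$. ∎

## Appendix B: Proof of Lemma 2

All lower bounds use one family of scalar instances. Write $y=x-R$ and let
$$f_i'(x)=\mu\,(y+\theta y_+-g_i),\qquad\theta\in\{0,\kappa-1\}.$$
Here $\mathbf g\in\mathbf 1^\perp$ and $\|\mathbf g\|\le\chi:=\sqrt n\,\zeta/\mu$. Assumption 1 holds with $x^*=R$. We have $\mathbf y_0=-R\mathbf 1$, and (3) becomes
$$\mathbf y_{t+1}=\mathbf y_t-\varepsilon_t(I-W)\mathbf y_t-a_t\big(\mathbf y_t+\theta(\mathbf y_t)_+-\mathbf g\big)+\varepsilon_tA\boldsymbol\xi_t .\tag{19}$$
Averaging over the nodes and multiplying by $P_{t+1}$ gives
$$P_{t+1}\bar{\mathbf y}_{t+1}=P_t\bar{\mathbf y}_t-\theta a_tP_{t+1}\overline{(\mathbf y_t)_+}+\varepsilon_tP_{t+1}\sum_j\omega_j\xi_{j,t}.\tag{20}$$
On every such instance, $\mathbb E\,\bar{\mathbf y}_T^2\le\frac1n\mathbb E\|\mathbf y_T\|^2\le b^2$.

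To prove the lemma, take $\theta=0$, $\mathbf g=0$ and a tight quantizer. Then $\mathbb E\,\mathbf y_t=-R(P_0/P_t)\mathbf 1$. At $t=T$ this gives $RP_0\le b$, so $t_0$ exists when $b\le qR$.

By the maximality of $t_0$, we have $q(1-a_{\max})\le P_{t_0}\le q$. Together with $1-\sum a_t\le\prod(1-a_t)\le e^{-\sum a_t}$, this proves the first two claims of (10).

For $t\ge t_0$, we get $\mathbb E\,x_{j,t}=R(1-P_0/P_t)\ge R-Cb$. Hence $\mathbb E\,\xi_{j,t}^2\ge(1-Cb)s^2$. The noise terms in (20) are centered and orthogonal, which proves (9). The last two claims of (10) follow from (9) and Cauchy–Schwarz. ∎

## Appendix C: Proof of Lemma 3

Let $\mathbf u$ be a unit eigenvector of $I-W$ with eigenvalue $\lambda$. Take $\theta=\kappa-1$, $\mathbf g=\chi\mathbf u$ and any admissible quantizer.

*Step 1: gradients must be evaluated near the solution.* By (20), the sequence $P_t\,\mathbb E\bar{\mathbf y}_t$ is nonincreasing. It starts at $-RP_0<0$ and ends at $\mathbb E\bar{\mathbf y}_T\ge-b$. Since $P_t\ge c$ in the window, we obtain
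$$|\mathbb E\bar{\mathbf y}_t|\le Cb\quad(t\ge t_0),\qquad \sum_{t=t_0}^{T-1}a_t\,\mathbb E\overline{(\mathbf y_t)_+}\le Cb .$$
Put $Y_t=\mathbb E\|\mathbf y_t\|_1=n\,\mathbb E\big[2\overline{(\mathbf y_t)_+}-\bar{\mathbf y}_t\big]$. Using $Y_T\le nb$ and (10), we get
$$\sum_{t=t_0}^Ta_tY_t\le Cb .\tag{21}$$

*Step 2: each gradient step creates disagreement.* Let $d_t=\mathbb E\,\mathbf u^\top\mathbf y_t$, so that $|d_t|\le Y_t$. By (19),
$$d_{t+1}=(1-\lambda\varepsilon_t)d_t+\chi a_t+z_t,\qquad|z_t|\le\kappa a_tY_t .\tag{22}$$
Let $J$ be an interval in the window with $\ell(J)\le h$, and put $Z=\sum_{t\in J}a_tY_t$. We use (10) and the inequality $1-x\ge e^{-x-x^2}$ on $[0,1/2]$. For small $b$, they show that the product of the factors $1-\lambda\varepsilon_t$ over any subinterval of $J$ lies in $[\frac12e^{-\lambda h},1]$.

Iterating (22) between $t<t'$ in $J$ therefore gives
$$\frac\chi2e^{-\lambda h}\sum_{t\le r<t'}a_r\le|d_t|+|d_{t'}|+\kappa Z .\tag{23}$$

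*Step 3: summation.* Let $m$ minimize $|d_t|$ over $J$. For each $t\in J\setminus\{m\}$, apply (23) to the pair $\{t,m\}$; its right side is at most $2Y_t+\kappa Z$. Multiply by $a_t$ and sum. Since $\sum_Ja_t\le C$,
$$\sum_{t\le r<m}a_ta_r+\sum_{m\le r<t}a_ra_t\le Ce^{\lambda h}Z,\tag{24}$$
where all indices lie in $J$.

Let $U=\sum_{t<m}a_t$, $U'=\sum_{t\ge m}a_t$ and $\hat a=\max_{t\ge m}a_t$. The first sum in (24) is at least $U^2/2$. The second equals
$$\tfrac12\Big(U'^2-\sum_{t\ge m}a_t^2\Big)\ge\tfrac12U'(U'-\hat a)\ge\tfrac12(U'-\hat a)^2 .$$
Since $\Delta(J)\le U+(U'-\hat a)$, the left side of (24) is at least $\Delta(J)^2/4$. Summing over the disjoint intervals and using (21) completes the proof. ∎

## Appendix D: Proof of Lemma 4

Take $\theta=\kappa-1$ and $\mathbf g=0$. For $\phi\in(0,1)$, use the quantizer
$$Q(x)=x+X\sqrt{\sigma^2+\eta^2x^2},$$
where $X=\pm\phi^{-1/2}$ with probability $\phi/2$ each, and $X=0$ otherwise. It satisfies Assumption 2.

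Let $\Psi_t(\mathbf v)$ be the value of $\bar{\mathbf y}_T$ when (19) is run without noise from $\mathbf y_{t+1}=\mathbf v$. The map $\Psi_t$ is continuous and positively homogeneous. Write $A_j$ for the $j$th column of $A$; its average is $\omega_j$.

Consider the event that the only nonzero $X$ occurs at node $j$ in round $t\ge t_0$, with a prescribed sign. These events are disjoint, and each has probability $\frac\phi2(1-\phi)^{nT-1}$. Up to round $t$, the trajectory is $\mathbf y_r=-R(P_0/P_r)\mathbf 1\le0$. As in Appendix B, we then have
$$s_t^2:=\sigma^2+\eta^2x_{j,t}^2\ge(1-Cb)s^2 .$$
Let $\phi\to0$ with the schedule fixed. On this event, $\sqrt\phi\,\bar{\mathbf y}_T\to\varepsilon_ts_t\Psi_t(\pm A_j)$. Since $\mathbb E\,\bar{\mathbf y}_T^2\le b^2$ for every $\phi$,
$$b^2\ge(1-Cb)s^2\sum_{t=t_0}^{T-1}\varepsilon_t^2\sum_j\frac{\Psi_t(A_j)^2+\Psi_t(-A_j)^2}2 .\tag{25}$$

Fix $t$ with $\tau_{k+1}<t<\tau_k$, and let $\mathbf y^\pm$ be the noiseless trajectories from $\mathbf y_{t+1}^\pm=\pm A_j$. In the window $\varepsilon_r\le1$, so $\|I-\varepsilon_r(I-W)\|\le1$. Consequently,
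$$\|\mathbf y_{r+1}^\pm\|\le(1+\kappa a_r)\|\mathbf y_r^\pm\|,\qquad |\bar{\mathbf y}_{r+1}^\pm-\bar{\mathbf y}_r^\pm|\le\kappa a_r\|\mathbf y_r^\pm\| .$$
The $a_r$ with $t<r<\tau_k$ sum to at most $\iota$, so $|\bar{\mathbf y}_{\tau_k}^\pm\mp\omega_j|\le C\iota$.

For $k=0$, this says that $|\Psi_t(\pm A_j)|\ge\omega_j-C\iota$.

For $k\ge1$, sum (20) from $t+1$ to $T-1$. Every term containing $\theta$ is nonpositive. Drop all of them for $\mathbf y^-$, and all but the one at $\tau_k$ for $\mathbf y^+$. Since $\overline{(\mathbf y)_+}\ge\bar{\mathbf y}$, we obtain
$$\Psi_t(-A_j)\le-P_{t+1}\omega_j,\qquad \Psi_t(A_j)\le P_{t+1}\omega_j-2S_k(\omega_j-C\iota).$$
Adding these two inequalities, we see that for every $k\ge0$,
$$|\Psi_t(A_j)|+|\Psi_t(-A_j)|\ge2S_k(\omega_j-C\iota).$$
The inner sum in (25) is therefore at least $(1-C\iota)\nu S_k^2$. ∎

## Appendix E: Proof of Theorem 2

We may assume that $b$ is small. Take $q=(1-a_{\max})/2$. Then $P_{t_0+1}\le1/2$, and so $\sum_{t_0<t<T}a_t\ge1/2$. Put $V=\sum_{t_0<t<T}a_t^2$.

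By (10), the set $\{t_0+1,\dots,T-1\}$ can be cut into $N\le1+Cb\sqrt T$ intervals $J_k$ of length at most $1$. Cauchy–Schwarz and Lemma 3 give
$$\frac1{4N}\le\sum_k\Big(\sum_{t\in J_k}a_t\Big)^2\le2\sum_k\Delta(J_k)^2+2V\le Cb+2V .$$
Thus
$$1\le C(b+V)(1+b\sqrt T).\tag{26}$$
If $V\le C(b+T^{-1/4})$, then (26) forces $b\ge cT^{-1/4}$ for large $T$. We verify this condition in each case.

1. The pair $\{t,t+1\}$ has excess $\min\{a_t,a_{t+1}\}\ge a_{t+1}/G$ for $t_0\le t\le T-2$. Apply Lemma 3 with $h=1$ to these pairs, separately for even and odd $t$. This gives $V\le Cb$.
2. By (10), $V\le C\max_{t<T}a_t\le CT^{-1/4}$.
3. Independent centered gradient noise leaves the proofs of Lemmas 2 and 3 valid. In the instance of Lemma 2, it adds $\frac{\varsigma^2}n\sum_t\gamma_t^2P_{t+1}^2$ to the variance of $\bar{\mathbf y}_T$. Hence $V\le Cb^2$.

Finally, suppose that an infinite schedule has root mean squared error $b_t=o(t^{-1/4})$ at time $t$. Lemma 2 with horizon $t+1$ gives $\varepsilon_t\le Cb_{t+1}$. On the instance $\theta=0$, $\mathbf g=\chi\mathbf u$, the sequence $d_t=\mathbb E\,\mathbf u^\top\mathbf y_t$ satisfies
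$$d_{t+1}=(1-a_t-\lambda\varepsilon_t)d_t+\chi a_t,\qquad|d_t|\le\sqrt n\,b_t .$$
Therefore $a_t=o(t^{-1/4})$.

The positive products $\pi_t=\prod_{r<t}(1-a_r)$ satisfy $\pi_t\le b_t/R$ by Appendix B. Choose an integer $m$ with $m^{-1/4}<q$. Then $\pi_{m^{k+1}}\le q\,\pi_{m^k}$ for infinitely many $k$, since otherwise $\pi_{m^k}$ would decay no faster than $q^k$. For the corresponding horizons $T=m^{k+1}$, we have $t_0\ge T/m$, and hence $V=o(T^{-1/4})$. This contradicts (26). ∎

## Appendix F: Proof of Theorem 3

*(a)* Run Algorithm 1 with $a=2/(\kappa+1)$ and $\gamma=a/\mu$, but with $H=(\ln T)/(4\lambda)$. In phase $k$, put
$$\varepsilon=H/N_k,\qquad B=I-\varepsilon(I-W),\qquad m=\lceil1/\varepsilon\rceil .$$
For $l=0,\dots,n-2$, use the gradient step-size $c_l$ in the averaging round that is followed by exactly $lm$ further rounds of the phase. These rounds exist for large $T$. Choose the $c_l$ so that
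$$\gamma B^{N_k}+\sum_lc_lB^{lm}=0\quad\text{on }\mathbf 1^\perp .\tag{27}$$

This is a polynomial interpolation problem. Its nodes are $(1-\varepsilon\lambda')^m$, where $\lambda'$ ranges over the distinct nonzero eigenvalues of $I-W$. They converge to the distinct numbers $e^{-\lambda'}$, uniformly in $k$. The prescribed values are at most $\gamma e^{-\lambda H}$ in modulus. Hence (27) has a solution with $|c_l|\le CT^{-1/4}$.

There are $O(\ln T)$ such corrections, and each changes $e_t$, $M_t$ and $D_t$ by at most $CT^{-1/4}(1+e_t)$. Their total effect on the estimates in Step 1 of Appendix A is $o(1)$. Thus $e_t\le C$ and (18) remain valid.

Let $\mathbf x^*=[x^*;\dots;x^*]$ and $\mathbf R(\mathbf x)=\nabla F(\mathbf x)-\nabla F(\mathbf x^*)$. Let $\mathbf x$ and $\mathbf x'$ be the iterates at the start and end of the phase, with root mean squared errors $e$ and $e'$. Let $t_l$ be the correction rounds. Since $\nabla F(\mathbf x^*)\in\mathbf 1^\perp$, identity (27) gives
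$$\mathbf x'-\mathbf x^*=B^{N_k}\big(\mathbf x-\mathbf x^*-\gamma\mathbf R(\mathbf x)\big)+\mathbf n_k-\sum_lc_lB^{lm}\mathbf R(\mathbf x_{t_l}).$$
Here $\mathbf n_k$ is the quantization noise of the phase, propagated by powers of $B$. It is orthogonal to the first term, and as in (15),
$$\tfrac1n\mathbb E\|\mathbf n_k\|^2\le V_k:=(\nu H^2\bar v_k+CH)/N_k .$$

Before each $t_l$, the averaging step-sizes of the phase sum to at least $H-C$. So the displacement $\gamma\nabla F(\mathbf x^*)$ has shrunk to $O(T^{-1/4})$. The earlier corrections contribute $O(T^{-1/4})$, and the noise contributes $O(HT^{-1/3})$. Hence $e_{t_l}\le e+CT^{-1/4}$, and therefore
$$e'\le(1+CT^{-1/4})\sqrt{\rho^2e^2+V_k}+CT^{-1/2}.$$
Unroll this over the $K=O(\ln T)$ phases and use (18):
$$e_T\le(1+o(1))\Big(\sum_k\rho^{2k}V_k\Big)^{1/2}+CT^{-1/2}\le(\sqrt\nu\,s+o(1))\frac H{a\sqrt T}.$$
This proves (a).

*(b)* Some unit eigenvector $\mathbf u\in\mathbf 1^\perp$ of $I-W$ has $A\mathbf u\ne0$. Otherwise $A$ would be a multiple of $\mathbf 1\mathbf 1^\top$ with zero diagonal, hence zero, contradicting Assumption 3. Let $\lambda'$ be the eigenvalue of $\mathbf u$, and put
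$$\pi_t=\prod_{r<t}(1-a_r),\qquad \beta_t=\varepsilon_t(1-\pi_t)\prod_{t<r<T}(1-a_r-\lambda'\varepsilon_r).$$

First use (19) with $\theta=0$, $\mathbf g=0$ and a tight quantizer. Then $\mathbb E\,x_{j,t}=R(1-\pi_t)$. The mean of $\mathbf y_T$ and the variance of $\mathbf u^\top\mathbf y_T$ give
$$R|\pi_T|\le b,\qquad \eta^2R^2\|A\mathbf u\|^2\sum_t\beta_t^2\le nb^2 .$$

Next take $\theta=0$ and $\mathbf g=\chi\mathbf u$, and set $z_t=1-\pi_t-\mathbb E\,\mathbf u^\top\mathbf y_t/\chi$. Then $z_0=0$ and
$$z_{t+1}=(1-a_t-\lambda'\varepsilon_t)z_t+\lambda'\varepsilon_t(1-\pi_t).$$
It follows that
$$1-Cb\le z_T=\lambda'\sum_t\beta_t\le Cb\sqrt T,$$
which gives $b^2\ge c/T$. ∎
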